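\documentclass[letterpaper,journal,final]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}

\begin{document}

\title{A Short Proof of the Formula for Data-driven Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Persis and Tesi showed that one linear matrix inequality, built from
noise-free input-state data of full row rank, parametrizes all the stabilizing
state-feedback gains of a discrete-time linear system. By a result of Willems
and coauthors, the rank condition holds if the system is controllable and the
input is persistently exciting of sufficient order. We give a short,
self-contained proof of both facts. The rank condition follows by examining
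trajectories that start from rest, without the Cayley--Hamilton theorem or any
computation with Markov parameters. The parametrization follows from one
$2\times2$ determinant and one Gram matrix, without invoking Lyapunov's theorem
or matrix Schur complements. The same determinant proves the companion result
for noisy data under a signal-to-noise condition.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{single} experiment on a linear system can contain all that is
needed to control it. A well-known expression of this principle is the
stabilization theorem of De Persis and Tesi \cite[Theorem 3]{dpt}, which has
become a standard entry point to data-driven design \cite{survey}. The path
from the experiment to the controller has two steps. First, a sufficiently
exciting input applied to a controllable system produces an input-state data
matrix of full row rank. Second, for noise-free data with this property, the
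stabilizing gains are exactly those returned by a Linear Matrix Inequality
(LMI) in the data. This paper shortens the proof of each step.
\smallskip

\emph{Literature review}

The first step is the core of the fundamental lemma of Willems \emph{et al.}
\cite[Corollary 2]{willems}, and is quoted without proof in \cite{dpt}. The
original argument is behavioral. The state-space proof of van Waarde
\emph{et al.} \cite{multiple} shifts an annihilator of the data and combines a
dimension count, the Cayley--Hamilton theorem and two rounds of backward
substitution. Closest to our argument are those of Yu \emph{et al.} \cite{yu}
and of Berberich \emph{et al.} \cite{berberich}, the latter building on Green
and Moore \cite{green}. Both eliminate the state with a polynomial that
annihilates the state matrix, and then analyze the coefficients of the
resulting input relation, by two inductions in \cite{yu} and through block
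Toeplitz matrices in \cite{berberich}. These two papers also obtain more than
the rank condition, namely results for uncontrollable systems and quantitative
bounds, respectively.

The second step is proved in \cite{dpt} by representing the closed loop through
data, applying Lyapunov's theorem, changing variables and taking a Schur
complement. The same route is followed in \cite[Theorems 16 and
17]{informativity}, where the result is extended to rank-deficient data. A
different LMI for that problem is derived in \cite{finsler} from a matrix
Finsler lemma.
\smallskip

\emph{Trajectories from rest and paper contribution}

Our main observation is that, in the first step, the coefficients of the input
relation never have to be examined. An annihilator of the data defines a scalar
output, and excitation forces this output to obey a homogeneous recursion along
\emph{every} trajectory. The output therefore stays at zero when the system
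starts from rest. Since a controllable system can go anywhere from rest, the
annihilator is zero (Lemma \ref{lem:rank} in Section \ref{sec:pe}). We have not
found this ending in the earlier proofs.

For the second step we work on the LMI as it stands (Theorem \ref{thm:main} in
Section \ref{sec:design}). Restricted to a left eigenvector of the closed loop,
it says that the eigenvalue has modulus less than one. Conversely, for a
stabilizing gain it is satisfied by the Gram matrix of the closed-loop impulse
response and its delayed copy. Both devices are classical in model-based
theory: they underlie Stein's stability criterion \cite{stein}, and the
eigenvector test is used for LMI regions in \cite{chilali}. Our point is that,
applied directly, they replace the whole chain of reformulations and the
theorems it calls on.

Theorem \ref{thm:main} is \cite[Theorem 3]{dpt} in full, with both directions
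and no added hypothesis. Section \ref{sec:noise} shows that the eigenvector
test also covers the noisy case \cite[Theorem 5]{dpt}. Section
\ref{sec:conclusion} compares the proofs.

\subsection{Notation}

For a signal $z$, we write $z_{[i,j]}={\rm col}(z(i),\ldots,z(j))$, where
${\rm col}$ stacks its arguments vertically. The conjugate transpose of $v$ is
$v^*$, and $\|v\|$ is its Euclidean norm. The notation $M\succ0$ means that $M$
is Hermitian (symmetric, if real) and positive definite. In that case
$V^*MV\succ0$ for every complex $V$ of full column rank. A square matrix is
\emph{stable} if all its eigenvalues have modulus less than one. Beyond
elementary linear algebra, the proofs use only the fact that the powers of a
stable matrix decay geometrically.

\section{Persistence of excitation and the rank condition}\label{sec:pe}

Consider the system
\begin{equation}\label{sys}
x(k+1)=Ax(k)+Bu(k),
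\end{equation}
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. It is \emph{controllable} if
every state can be reached from the origin in finitely many steps. An
experiment with arbitrary initial state yields the inputs
$u_d(0),\ldots,u_d(T-1)$ and the states $x_d(0),\ldots,x_d(T)$.
\smallskip

\begin{definition}
{\rm\cite{willems}} The input $u_d$ is persistently exciting of order $L$ if its
windows $u_{d,[k,k+L-1]}$, $0\le k\le T-L$, span $\mathbb R^{mL}$. \qedp
\end{definition}
\smallskip

Stabilization needs only the case $t=1$ of the next result, but the general
case takes no extra work.
\smallskip

\begin{lem}\label{lem:rank}
{\rm\cite[Corollary 2]{willems}} Let system \eqref{sys} be controllable, let
$t\ge1$, and let $u_d$ be persistently exciting of order $n+t$. Then the vectors
\begin{equation}\label{columns}
{\rm col}\big(u_{d,[k,k+t-1]},\,x_d(k)\big),\qquad 0\le k\le T-t,
\end{equation}
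span $\mathbb R^{mt+n}$.
\end{lem}
\smallskip

\emph{Proof.} Let the row vector $[\eta\;\;\xi]$ annihilate the vectors
\eqref{columns}, and attach to system \eqref{sys} the scalar output
\[
y(k):=\eta\,u_{[k,k+t-1]}+\xi\,x(k).
\]
The $n+1$ rows $\xi,\xi A,\ldots,\xi A^n$ are linearly dependent, say
$\sum_{i=0}^n c_i\,\xi A^i=0$ with the $c_i$ not all zero. Now $x(k+i)$ equals
$A^ix(k)$ plus a fixed linear function of $u(k),\ldots,u(k+i-1)$. Hence there
is a row $\rho$, independent of $k$ and of the trajectory, such that
\begin{equation}\label{recursion}
\sum_{i=0}^n c_i\,y(k+i)=\rho\,u_{[k,k+n+t-1]}.
\end{equation}
On the recorded trajectory the left-hand side vanishes for $0\le k\le T-n-t$.
By persistence of excitation, $\rho=0$.

Take now any trajectory that starts from rest, that is, with $u(k)=0$ and
$x(k)=0$ for all $k<0$. Its output is zero for $k\le -t$. Since
\eqref{recursion} with $\rho=0$ expresses each value of $y$ as a linear
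combination of earlier ones, the output is zero at all times. By
controllability, such a trajectory can reach any state, and its next $t$ inputs
are then free. Thus $[\eta\;\;\xi]$ annihilates every vector, and so it is zero.
\qedp

\section{Data-driven control design: all stabilizing gains}\label{sec:design}

Arrange the data in the matrices
\begin{align*}
U_0&:=\begin{bmatrix}u_d(0)&\cdots&u_d(T-1)\end{bmatrix},\\
X_0&:=\begin{bmatrix}x_d(0)&\cdots&x_d(T-1)\end{bmatrix},\\
X_1&:=\begin{bmatrix}x_d(1)&\cdots&x_d(T)\end{bmatrix},
\end{align*}
which are called $U_{0,1,T}$, $X_{0,T}$ and $X_{1,T}$ in \cite{dpt}. They
satisfy
\begin{equation}\label{data}
X_1=AX_0+BU_0.
\end{equation}
By Lemma \ref{lem:rank} with $t=1$, the condition
\begin{equation}\label{rank}
{\rm rank}\begin{bmatrix}U_0\\X_0\end{bmatrix}=m+n
\end{equation}
holds whenever \eqref{sys} is controllable and $u_d$ is persistently exciting
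of order $n+1$.

\subsection{State feedback design from data of full rank}

\begin{theorem}\label{thm:main}
{\rm\cite[Theorem 3]{dpt}} Assume \eqref{rank}, and let
$K\in\mathbb R^{m\times n}$. The matrix $A+BK$ is stable if and only if
\begin{equation}\label{gain}
K=U_0Q\,(X_0Q)^{-1}
\end{equation}
for some $Q\in\mathbb R^{T\times n}$ such that
\begin{equation}\label{lmi}
M(Q):=\begin{bmatrix}X_0Q&X_1Q\\(X_1Q)^\top&X_0Q\end{bmatrix}\succ0.
\end{equation}
\end{theorem}
\smallskip

Since \eqref{lmi} implies $X_0Q\succ0$, formula \eqref{gain} is defined for
every solution $Q$.
\smallskip

\emph{Proof.} Write $F:=A+BK$. By \eqref{data},
\begin{equation}\label{link}
\begin{bmatrix}U_0\\X_0\end{bmatrix}Q=\begin{bmatrix}KP\\P\end{bmatrix}
\quad\Longrightarrow\quad X_1Q=FP.
\end{equation}

Suppose that \eqref{gain} and \eqref{lmi} hold, so that \eqref{link} applies
with $P:=X_0Q\succ0$. Given an eigenvalue $\lambda$ of $F$, choose $v$ with
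$v^*F=\lambda v^*$ and $v^*Pv=1$. Then
\begin{equation}\label{test}
0\prec\begin{bmatrix}v&0\\0&v\end{bmatrix}^*M(Q)
\begin{bmatrix}v&0\\0&v\end{bmatrix}
=\begin{bmatrix}1&\lambda\\\bar\lambda&1\end{bmatrix}.
\end{equation}
The determinant $1-|\lambda|^2$ is therefore positive, and $F$ is stable.

Conversely, suppose that $F$ is stable, and set
\[
H:=\begin{bmatrix}I&F&F^2&\cdots\\0&I&F&\cdots\end{bmatrix},\qquad
P:=\sum_{k\ge0}F^k(F^k)^\top .
\]
The rows of $H$ are square summable, and its first two block columns show that
they are linearly independent. By \eqref{rank}, some $Q$ solves the linear
equation on the left of \eqref{link}. For this $Q$,
\[
M(Q)=\begin{bmatrix}P&FP\\(FP)^\top&P\end{bmatrix}=HH^\top\succ0
\]
and $U_0Q(X_0Q)^{-1}=KPP^{-1}=K$. \qedp
\smallskip

\begin{rem}
\emph{(Closed-loop representation)} The choice $P=I$ in \eqref{link} gives
$A+BK=X_1Q$, with $Q$ existing for every $K$ under \eqref{rank}. This is the
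representation of \cite[Theorem 2]{dpt}, to which the idea behind \eqref{link}
is due. \qedp
\end{rem}
\smallskip

\emph{Illustrative example.} Apply the input $(0,1,0)$, which is persistently
exciting of order two, to $x(k+1)=2x(k)+u(k)$ with $x(0)=0$. Then
$U_0=[0\;\,1\;\,0]$, $X_0=[0\;\,0\;\,1]$ and $X_1=[0\;\,1\;\,2]$. For
$Q={\rm col}(q_1,q_2,q_3)$, condition \eqref{lmi} reads $|q_2+2q_3|<q_3$. The
gains $K=q_2/q_3$ fill the interval $(-3,-1)$, which is the set where
$|2+K|<1$. \qedp

\subsection{A remark on rank-deficient data}

When \eqref{rank} fails, many pairs $(A,B)$ satisfy \eqref{data}; call them
\emph{consistent} with the data. The proof above also yields the known extension
to this case. The one extra ingredient is a trace argument, which is used for
the same purpose by Peregudin and Dinh \cite{peregudin}.
\smallskip

\begin{corollary}
{\rm\cite[Theorem 17]{informativity}} For noise-free data of any rank, a gain
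$K$ stabilizes every consistent pair if and only if it has the form
\eqref{gain} with $Q$ satisfying \eqref{lmi}.
\end{corollary}
\smallskip

\emph{Proof.} The derivation of \eqref{test} uses no property of $(A,B)$ or of
the data other than \eqref{data}, so it applies to every consistent pair. In
the converse, \eqref{rank} served only to solve the linear equation in
\eqref{link}. That equation is solvable provided that $\eta U_0+\xi X_0=0$
implies $r:=\eta K+\xi=0$. For such rows $\eta,\xi$ and every real $s$, the pair
$(A+sr^\top\xi,\,B+sr^\top\eta)$ is consistent, and its closed-loop matrix has
trace ${\rm trace}(F)+s\|r\|^2$. The trace of a stable matrix lies in $(-n,n)$,
so $r=0$. \qedp

\section{Robustness: noise-corrupted data}\label{sec:noise}

Suppose that only $Z_0=X_0+W_0$ and $Z_1=X_1+W_1$ are available, where $W_0$
and $W_1$ collect the measurement noise. With $R:=AW_0-W_1$, identity
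\eqref{data} becomes
\begin{equation}\label{noisy}
Z_1+R=AZ_0+BU_0.
\end{equation}
The design condition proposed in \cite{dpt} asks for $Q$ and $\alpha>0$ with
\begin{equation}\label{lmi.noise}
\begin{bmatrix}Z_0Q-\alpha Z_1Z_1^\top&Z_1Q\\(Z_1Q)^\top&Z_0Q\end{bmatrix}
\succ0,\quad
\begin{bmatrix}I&Q\\Q^\top&Z_0Q\end{bmatrix}\succ0.
\end{equation}

\begin{theorem}\label{thm:noise}
Assume that $RR^\top\preceq\gamma Z_1Z_1^\top$ for some $\gamma\ge0$. If
$(Q,\alpha)$ satisfies \eqref{lmi.noise} and $\gamma+2\sqrt\gamma\le\alpha$,
then $A+BK$ is stable for $K=U_0Q(Z_0Q)^{-1}$.
\end{theorem}
\smallskip

\emph{Proof.} Put $F:=A+BK$ and $P:=Z_0Q\succ0$, so that $FP=(Z_1+R)Q$ by
\eqref{noisy}. Given an eigenvalue $\lambda$ of $F$, choose $v$ with
$v^*F=\lambda v^*$ and $v^*Pv=1$, and set $s:=v^*Z_1Qv$ and
$z:=\|Z_1^\top v\|$. Restricting the first matrix in \eqref{lmi.noise} as in
\eqref{test} and taking the determinant gives
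\[
|s|^2+\alpha z^2<1.
\]
The quadratic form of the second matrix at ${\rm col}(-Qv,v)$ equals
$1-\|Qv\|^2$, so $\|Qv\|<1$. Hence $|s|\le z$ and $|v^*RQv|\le\sqrt\gamma\,z$.
Since $\lambda=v^*FPv=s+v^*RQv$, we obtain
\[
|\lambda|^2\le\big(|s|+\sqrt\gamma\,z\big)^2
\le|s|^2+\big(2\sqrt\gamma+\gamma\big)z^2<1 ,
\]
as required. \qedp
\smallskip

\begin{rem}
\emph{(Noise threshold)} The hypothesis of \cite[Theorem 5]{dpt} is
$\gamma<\alpha^2/(4+2\alpha)$, together with rank assumptions that are not
needed here. It implies ours, because $2\sqrt\gamma\le\alpha/2+2\gamma/\alpha$
gives
\[
\gamma+2\sqrt\gamma\le\frac\alpha2+\gamma\,\frac{\alpha+2}{\alpha}<\alpha .
\]
The larger threshold can also be extracted from the proof in \cite{dpt}, by
giving its free parameter $\varepsilon$ the value $\sqrt\gamma$. \qedp
\end{rem}

\section{Discussion and conclusions}\label{sec:conclusion}

Lemma \ref{lem:rank} and Theorem \ref{thm:main} form a complete proof that a
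noise-free experiment on a controllable system, persistently exciting of order
$n+1$, yields all the stabilizing gains through \eqref{gain} and \eqref{lmi}.

The larger saving is in the rank condition. Up to the equality $\rho=0$, our
argument is the state elimination of \cite{green,yu,berberich}, with the
dependence of $n+1$ vectors in $\mathbb R^n$ in place of a polynomial that
annihilates $A$. The earlier state-space proofs \cite{multiple,yu,berberich}
go on to write out the input coefficients in terms of the products $A^iB$ and
to unwind their triangular structure. Starting the system from rest removes
that part altogether, and disposes of $\eta$ and $\xi$ at once for every window
length.

For Theorem \ref{thm:main} taken alone the saving is smaller, since the proofs
in \cite{dpt,informativity} are already short once Lyapunov's theorem and the
Schur complement lemma are granted. The present proof needs neither, and it
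passes through no intermediate nonlinear matrix inequality. The matrix $P$ is
still a Lyapunov matrix for the closed loop, but the argument uses it only as
a block of $M(Q)$. With noisy data, the same approach replaces the matrix
estimates of \cite{dpt} by a scalar triangle inequality. The linear quadratic,
nonlinear and output-feedback results of \cite{dpt} have not been revisited
here.

\end{document}
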